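# Identification of Causal Direction under $m$ Random Latent Confounders Takes $m^{\Theta(\sqrt m)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear non-Gaussian models, the causal direction between two variables is identifiable under any number $m$ of latent confounders. Existing criteria use cumulants of order linear in $m$, while simulations with random coefficients suggest that much less is needed on typical instances. In this paper, we determine how much less. Suppose that the noises share one law, and that the effects of the confounders are drawn from a distribution that does not depend on the causal direction. Under regularity conditions, every rule based on exact cumulants of order at most $K$ has accuracy at most $1/2+O(K/\sqrt m)$. Every rule based on $n$ samples has accuracy at most $1/2+O(\log(mn)/(\sqrt m\log m))$. A matching procedure shows that the necessary and sufficient cumulant order is $\Theta(\sqrt m)$ and that the sample complexity is $m^{\Theta(\sqrt m)}$. If the distribution of the effects does depend on the direction, a constant order and polynomially many samples suffice.

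## 1 Introduction

Non-Gaussian noise makes the causal order of a linear model identifiable even in the presence of latent confounders [1, 2]. Cumulants turn this fact into explicit criteria. For two observed variables with $m$ confounders, Chen et al. [3] compare the ranks or determinants of two matrices of cumulants of order $2m+3$. Schkoda, Robeva and Drton [4] combine several orders and need order $m+\sqrt{2m}+O(1)$ for generic parameters. Their criterion also underlies the recent method of Cai and Hara [5].

The experiments of [3] raise a further question. With random coefficients and up to four confounders, their rule stays well above chance when the assumed number of confounders is too small. Even assuming none, it has accuracy of about $0.7$. Can low-order cumulants, or any other statistics of a moderate sample, orient the edge on *most* instances with many confounders?

Existing lower bounds concern specially arranged models and do not settle this. Anderson et al. [6] construct exponentially close pairs of overcomplete ICA models by tailoring the source laws to the mixing directions. Xiao et al. [7] prove lower bounds for estimating a rotation when the directions are equally spaced in the plane. To our knowledge, no superpolynomial bound was known for a fixed noise law and independently drawn coefficients.

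Our contributions are as follows: 1) we prove average-case lower bounds on the cumulant order and the sample size that hold for all methods; 2) we give a procedure that matches them, up to a constant factor in the order and in the exponent of the sample size; 3) we show that the problem becomes polynomial as soon as the distribution of the coefficients depends on the direction, which is the case for the simulation design of [3].

## 2 Preliminaries

### 2.1 Latent-Variable Model with Random Coefficients

Fix $\rho,\tau\neq0$ and put $u_1=(1,\rho)$ and $u_2=(0,\tau)$. In terms of total effects, the model is

$$
Z=u_1E_x+u_2E_y+\sum_{i=1}^m v_iL_i\in\mathbb R^2. \tag{1}
$$

This is Eq. (2) of [3] with the effect variable multiplied by $\tau$. The noises $E_x,E_y,L_1,\dots,L_m$ are independent copies of a variable $E$. We call the vectors $u_1,u_2,v_1,\dots,v_m$ the *columns*.

The columns $v_1,\dots,v_m$ are drawn once, independently, from a law $\mu$. A fair coin then decides whether $(X,Y)=Z$, so that $X\to Y$, or $(Y,X)=Z$, so that $Y\to X$. In the second case, each column $v$ of $Z$ appears in $(X,Y)$ as $\bar v$, the vector with its coordinates exchanged.

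**Definition 2.1 (Neutral law).** The law $\mu$ is *neutral* if it is invariant under $v\mapsto\bar v$.

For neutral $\mu$, the effects of the confounders on $(X,Y)$ have the same distribution under both directions. The uniform law on $[-2,2]^2$ is neutral. So is the law obtained from i.i.d. centered Gaussian structural coefficients after equalizing the scales of $X$ and $Y$ (Section 5).

Write $\kappa_d$ for the $d$-th cumulant of $E$. We use the following assumptions.

- **(A1)** $E$ has mean zero, variance one, a bounded density, and $\mathbb Ee^{t|E|}<\infty$ for some $t>0$.
- **(A2)** $\mu$ is invariant under $v\mapsto-v$, has a bounded density, and $\mathbb Ee^{t|v|}<\infty$ for some $t>0$.
- **(A3)** The density of $\mu$ is bounded away from zero near $u_1$ and near $u_2$.
- **(A4)** For some $B$, we have $|\kappa_d|\ge d^{-Bd}$ for every even $d\ge2$.

Assumption (A3) says that confounders can be as strong as the noises of the observed variables. It is used only for lower bounds.

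Assumption (A4) is used only for upper bounds. It holds for the uniform, Laplace and exponential laws. It also holds for the logarithm of the absolute value of a normal, Laplace or exponential variable, as used in [3].

### 2.2 Cumulants and Optimal Accuracy

For a polynomial $P(x,y)$, let $\langle P\rangle$ be the sum of $P$ over the $m+2$ columns of $(X,Y)$. The joint cumulant of $a$ copies of $X$ and $b$ copies of $Y$ is

$$
\mathcal C_{a,b}(X,Y)=\kappa_{a+b}\,\langle x^ay^b\rangle. \tag{2}
$$

Let $\Phi_K$ be the vector of all monomials of degrees $1,\dots,K$. By (2), the cumulants of order at most $K$ are a function of $\langle\Phi_K\rangle$. We call $P$ *even* if $P(-z)=P(z)$.

**Definition 2.2 (Optimal accuracy).** $A^{\rm cum}(m,K)$ is the largest probability of naming the direction correctly from the exact cumulants of order at most $K$. $A^{\rm sam}(m,n)$ is the largest such probability from $n$ independent observations of $(X,Y)$. In both cases the rule may depend on $m,\mu,\rho,\tau$ and the law of $E$.

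The letters $C,c$ denote positive constants that may depend on $\mu,\rho,\tau$ and the law of $E$, but never on $m,n,K$.

## 3 Intuition: Confounders Can Absorb the Movement of a Column

Under $X\to Y$ one column lies on the vertical axis, and under $Y\to X$ one lies on the horizontal axis. The task is therefore to detect one planted point in a random cloud.

Polynomials of degree $K$ resolve distances of about $1/K$. A cell of this size contains about $m/K^2$ columns, and this count fluctuates by about $\sqrt m/K$. One extra column shifts it by $K/\sqrt m$ standard deviations.

This heuristic covers only linear statistics. Exact cumulants are real numbers, and a nonlinear function of them, such as a determinant, could extract far more. To exclude this, we find weights $a_j$ on about $K^2$ confounder columns $z_j$ such that

$$
\sum_j a_jP(z_j)=P(u)\qquad\text{whenever }\deg P\le K.
$$

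If the planted column $u$ moves with velocity $e$ and each $z_j$ moves with velocity $-a_je$, no cumulant of order at most $K$ changes. We share this motion among about $m/K^2$ independent groups of confounders, so that their law is barely disturbed. The planted column can then be smeared over a disc of radius $1/K$, after which it passes for one more confounder.

## 4 Main Results

All proofs are given in the Appendix.

### 4.1 Lower Bounds under Neutral Confounding

**Theorem 4.1.** *Let $\mu$ be any law on $\mathbb R^2$ with a density bounded away from zero near a point $u$, and let $v_0,\dots,v_m$ be independent with law $\mu$. Then, for all $m,K\ge1$,*

$$
d_{TV}\Big(\Phi_K(u)+\sum_{i=1}^m\Phi_K(v_i),\ \sum_{i=0}^m\Phi_K(v_i)\Big)\le C_{\mu,u}\frac{K}{\sqrt m}.
$$

Theorem 4.1 says that exact power sums of degree $o(\sqrt m)$ cannot distinguish a prescribed column from a random one.

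The proof uses integration by parts in the manner of Malliavin calculus [8], and the averaging of scores behind Stam's inequality [9]. Standard stability bounds for polynomials at random points require logarithmic oversampling [10]. We avoid this loss with a weighted sampling inequality, which combines the Bernstein and Remez inequalities in the spirit of [11].

**Theorem 4.2.** *Assume (A1)–(A3) and that $\mu$ is neutral. Then, for all $m\ge2$ and $K,n\ge1$,*

$$
\text{1)}\quad A^{\rm cum}(m,K)\le\frac12+\frac{CK}{\sqrt m};\qquad\qquad
\text{2)}\quad A^{\rm sam}(m,n)\le\frac12+\frac{C\log(mn)}{\sqrt m\,\log m}.
$$

Part 2 applies to every method, including overcomplete ICA and maximum likelihood. With polynomially many samples, none of them beats a coin by more than $O(m^{-1/2})$.

Both bounds survive the addition of further confounders with arbitrary noise laws and columns drawn from $\mu$, provided in Part 1 that their cumulants exist. The reason is that a learner could simulate such confounders without knowing the direction.

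### 4.2 Learning Algorithm

Under $Y\to X$, a polynomial with $Q(x,0)=x^2$ cannot vanish on all columns. Under $X\to Y$, one of degree $O(\sqrt m)$ does. Algorithm 1 tests for such a polynomial. Vanishing polynomials are used similarly in the multivariate Prony method [12], and our stability argument is the leave-one-out argument of smoothed analysis [6].

> **Algorithm 1**
>
> **Input:** data of $X,Y$, the number $m$, and the even cumulants of $E$.
>
> 1. Set $k:=2\lceil\sqrt m\rceil$.
> 2. For even $a+b$ between $2$ and $2k+4$, estimate $\langle x^ay^b\rangle$ by the sample cumulant $\widehat{\mathcal C}_{a,b}$ divided by $\kappa_{a+b}$.
> 3. Minimize the resulting estimate of $\langle Q^2\rangle$ over even polynomials $Q$ of degree at most $k+2$, with $Q(x,0)=x^2$ and coefficients bounded by $m^{5k}$.
> 4. Infer $X\to Y$ if the minimum is below $1/m$. Otherwise infer $Y\to X$.

**Theorem 4.3.** *Assume (A1), (A2), (A4), and let $m$ be sufficiently large.*

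*1) Algorithm 1 uses cumulants of order at most $4\lceil\sqrt m\rceil+4$. Given exact cumulants or $n\ge m^{C\sqrt m}$ samples, it errs with probability at most $C/m$.*

*2) If $\mu$ is neutral and compactly supported, then for $K\ge C$ and $n\ge m^C$,*

$$
A^{\rm cum}(m,K)\ge\frac12+c\min\Big\{1,\frac K{\sqrt m}\Big\},\qquad
A^{\rm sam}(m,n)\ge\frac12+c\min\Big\{1,\frac{\log n}{\sqrt m\log m}\Big\}.
$$

Part 2 shows that, for compactly supported $\mu$, Theorem 4.2 gives the right advantage over chance throughout these ranges. Part 1 and Theorem 4.2 immediately give the following.

**Corollary 4.4.** *Assume (A1)–(A4) and that $\mu$ is neutral. For any fixed target accuracy in $(1/2,1)$, the smallest sufficient cumulant order is $\Theta(\sqrt m)$, and the smallest sufficient sample size is $m^{\Theta(\sqrt m)}$.*

### 4.3 Causal Discovery under Non-Neutral Confounding

**Theorem 4.5.** *Assume (A1), (A2), (A4) and that $\mu$ is not neutral. Then there are an even order $d$, independent of $m$, and a rule based on sample cumulants of order $d$, whose accuracy tends to one when $m\to\infty$ and $n/m^{d-2}\to\infty$.*

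Under (A1)–(A4), the sample complexity is therefore either polynomial or $m^{\Theta(\sqrt m)}$, and neutrality decides which.

## 5 Implications for Simulated Data

Simulations usually draw the structural coefficients $\lambda_{xi},\lambda_{yi}$ of the confounders independently from one symmetric law $F$. Suppose that $F$ has a bounded density and an exponential moment. For a causal coefficient $\gamma\ne0$, equalize the scales by taking $\tau=(1+\gamma^2)^{-1/2}$ and $\rho=\gamma\tau$. Then

$$
v_i=(\lambda_{xi},\ \rho\lambda_{xi}+\tau\lambda_{yi}),\qquad \rho^2+\tau^2=1.
$$

**Gaussian coefficients.** If $F$ is Gaussian, then $\mu$ is neutral and satisfies (A2) and (A3), so Theorem 4.2 applies. No other $F$ gives a neutral law. Indeed, equal marginals force $\kappa_d(F)(1-\rho^d-\tau^d)=0$, and hence $\kappa_d(F)=0$ for all $d\ge3$. This is a case of Pólya's characterization of the normal law.

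**The design of [3].** Here $F$ is uniform on $[-0.8,-0.2]\cup[0.2,0.8]$, and $\kappa_4(F)=0.10912-3(0.28)^2<0$. For $v=(x,y)\sim\mu$,

$$
\mathbb Ey^4-\mathbb Ex^4=-2\rho^2\tau^2\kappa_4(F)>0.
$$

By (2), the excess kurtosis of the cause is $(1+o_P(1))\,\kappa_4\mathbb Ex^4/(m(\mathbb Ex^2)^2)$. The same formula with $y$ gives that of the effect. Both are estimated with error $O_P(n^{-1/2})$, as in the proof of Theorem 4.5.

Hence, if $\kappa_4>0$, the rule "the cause has the smaller kurtosis" has accuracy tending to one when $m\to\infty$ and $n/m^2\to\infty$. This rule reads the direction from the distribution of the simulated coefficients. The effect resembles varsortability [13], but it survives standardization.

## 6 Conclusion

On typical instances with a known common noise law, the cumulant order $2m+3$ can be lowered to $O(\sqrt m)$. Under neutral confounding it cannot be lowered further, and every method needs $m^{\Omega(\sqrt m)}$ samples. High accuracy from polynomially many samples is possible in this model only when the distribution of the coefficients reveals the direction.

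Our constants are not optimized, and the bounds are not informative for the values $m\le4$ simulated in [3]. The lower bounds hold whether or not the noise law is known, while Algorithm 1 uses that law. We leave open whether the same exponent is attainable without it.

## Appendix

We write $\|\cdot\|$ for the supremum norm on real points, and we use four standard facts.

- **(F1) Bernstein's inequality [14].** If $g$ is entire of exponential type at most $\sigma$ and bounded on $\mathbb R$, then $\|g'\|\le\sigma\|g\|$.
- **(F2) Remez's inequality [15].** If $B\subset\mathbb R^2$ is a square, $\omega\subset B$ has positive area and $\deg Q\le k$, then $\sup_B|Q|\le(8|B|/|\omega|)^k\sup_\omega|Q|$.
- **(F3) The $\varepsilon$-net theorem [16].** The sets $\{Q>0\}$, with $Q$ in a $D$-dimensional space of polynomials, have VC dimension at most $D$. Consequently, $C_\varepsilon(D+\log(1/\delta))$ i.i.d. points hit every such set of probability at least $\varepsilon$, except with probability $\delta$.
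- **(F4) Chebyshev's bounds.** Let $\deg P\le k$, $k\ge1$, and $|P|\le1$ on $[-1,1]^2$. Then $|P(z)|\le(2|z|_\infty)^k$ for $|z|_\infty\ge1$, and the coefficients of $P$ are bounded by $C^k$.

### A Proof of Theorem 4.1

Fix $K\ge1$ and write $\Phi=\Phi_K$. All constants up to the end of the proof of Lemma A.2 are absolute. Define

$$
\psi(x)=\Big|\int_0^1e^{-s+iKxs}\,ds\Big|^2=\frac{1+e^{-2}-2e^{-1}\cos Kx}{1+K^2x^2},\qquad \Psi(x,y)=\psi(x)\psi(y).
$$

The numerator lies between two positive constants. Thus

$$
0<\Psi\le1,\qquad \Psi(z)\le\frac{C}{(1+K|z|)^2},\qquad |\nabla\Psi|\le CK\Psi,\qquad \int\Psi\le\frac C{K^2}. \tag{3}
$$

Put

$$
w(x,y)=\Big(\frac{\sin x}{x}\cdot\frac{\sin y}{y}\Big)^{2K}\Psi(x,y)^2,\qquad V=\{wP:\deg P\le K\}.
$$

Then

$$
0\le w\le\Psi^2,\qquad |\nabla w|\le CK\Psi^2,\qquad w(u)\ge c\ \text{ for }|u|\le1/K. \tag{4}
$$

For $f=wP\in V$, the function $g=\Psi f$ is a finite sum of products of bounded one-variable entire functions of type at most $5K$. By (F1),

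$$
\|\partial_x^a\partial_y^bg\|\le(5K)^{a+b}\|g\|. \tag{5}
$$

On $[-1,1]^2$ we have $\Psi w\ge c^K$. So for $|z|_\infty=t\ge1$, (F4) gives $|g(z)|\le t^{-2K}(2t)^Kc^{-K}\|g\|$. Hence there is an absolute integer $R\ge4$ such that $|g|$ always attains its maximum in $[-R,R]^2$.

Fix a probability density $\beta=\eta^2$, where $\eta\ge0$ is smooth, compactly supported, and positive on $[-2R,2R]^2$.

**Lemma A.1 (Weighted sampling).** *There are an integer $A$ and a constant $H$ with the following property. If $N=AK^2$ and $z_1,\dots,z_N$ are independent with density $\beta$, then with probability at least $1/2$,*

$$
\|\Psi f\|\le H\max_j|f(z_j)|\qquad\text{for all }f\in V.
$$

*Proof.* For each $\zeta\in K^{-1}\mathbb Z^2\cap[-R,R]^2$, set

$$
r=\big\lceil\sqrt{\log(2+K|\zeta|)}\,\big\rceil,\qquad k=2000r,\qquad B_\zeta=\zeta+[-r/K,r/K]^2.
$$

These squares cover $[-R,R]^2$ and lie in $[-2R,2R]^2$. Call $\zeta$ *good* if every set $B_\zeta\cap\{Q>0\}$ with $\deg Q<k$ and area at least $|B_\zeta|/4$ contains some $z_j$.

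The number of points in $B_\zeta$ is binomial with mean at least $cAr^2$. Given this number, those points are i.i.d. with a density comparable to the uniform one. Apply Chernoff's bound, and then (F3) with $D\le k^2$. For a sufficiently large absolute $A$, this gives

$$
\mathbb P(\zeta\text{ is not good})\le2e^{-10r^2}\le2(2+K|\zeta|)^{-10}.
$$

The sum over $\zeta$ is less than $1/2$. Assume from now on that every $\zeta$ is good.

Let $\deg Q<k$ and $M=\max_{z_j\in B_\zeta}|Q(z_j)|$. Each of the sets $\{Q>M\}$ and $\{Q<-M\}$ covers less than a quarter of $B_\zeta$. By (F2),

$$
\sup_{B_\zeta}|Q|\le16^k\max_{z_j\in B_\zeta}|Q(z_j)|. \tag{6}
$$

Now let $g=\Psi f$, and choose $\zeta$ so that $|g|$ attains its maximum in $B_\zeta$. Let $Q$ be the Taylor polynomial of $g$ at $\zeta$ of degree $k-1$. By (5), on $B_\zeta$ we have

$$
|g-Q|\le\frac{(10r)^k}{k!}\|g\|\le64^{-k}\|g\|.
$$

Since $(16^k+1)64^{-k}\le1/2$, inequality (6) yields

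$$
\|g\|\le2\cdot16^k\,\Big(\sup_{B_\zeta}\Psi\Big)\max_j|f(z_j)|.
$$

By (3), the factor before the maximum is at most $C\,16^{2000r}(1+2r)^2(1+K|\zeta|)^{-2}$. This is bounded, because $r\le1+\sqrt{\log(2+K|\zeta|)}$. ∎

**Lemma A.2 (Integration by parts).** *There is a probability density $q\le2\beta^{\otimes N}$ on $(\mathbb R^2)^N$ with the following property. Let $S=\sum_{j=1}^N\Phi(z_j)$. For every $|u|\le1/K$ and every unit vector $e$, there is a function $\xi(z_1,\dots,z_N)$ with $\mathbb E_q\xi=0$ and $\mathbb E_q\xi^2\le CK^2$ such that*

$$
\mathbb E_q[\nabla G(S)\cdot\partial_e\Phi(u)]=\mathbb E_q[G(S)\,\xi]\qquad\text{for all smooth }G.
$$

*Proof.* Write $\partial_j$ for the derivative with respect to $z_j$ in direction $e$, and put $\Psi_j=\Psi(z_j)$.

*Step 1: the density.* By (3) and (5), every $f\in V$ satisfies

$$
|f(z)|\le\frac{\|\Psi f\|}{\Psi(z)},\qquad|\nabla f(z)|\le\frac{CK\|\Psi f\|}{\Psi(z)}. \tag{7}
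$$

Define

$$
\sigma(z_1,\dots,z_N)=\min\Big\{\Big(\sum_jf(z_j)^2\Big)^{1/2}:f\in V,\ \|\Psi f\|=1\Big\}.
$$

By (7), $\sigma$ is locally Lipschitz, and $|\partial_j\sigma|\le CK/\Psi_j$ almost everywhere.

Let $\chi=h(\sigma)$, where $h$ is smooth with values in $[0,1]$, vanishes below $1/(2H)$, and equals one from $1/H$ on. Let $q$ be proportional to $\chi^2\beta^{\otimes N}$. Lemma A.1 gives $\int\chi^2\beta^{\otimes N}\ge1/2$, so $q\le2\chi^2\beta^{\otimes N}$.

*Step 2: the weights.* Let $\mathbf f$ be the column vector formed by a basis of $V$. Put $\mathbf f_j=\mathbf f(z_j)$ and $M=\sum_j\mathbf f_j\mathbf f_j^{\top}$. The matrix $M$ is invertible on the open set $\{\sigma>0\}$, which contains the support of $q$. Write

$$
|y|_M=(y^\top M^{-1}y)^{1/2}=\sup\Big\{b^\top y:\sum_j(b^\top\mathbf f_j)^2\le1\Big\}.
$$

On the support of $q$ we have $\sigma\ge1/(2H)$. Hence, using (7) and $\Psi(u)\ge c$,

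$$
|\mathbf f_j|_M\le1,\qquad|\mathbf f(u)|_M\le C,\qquad|\partial_j\mathbf f_j|_M\le CK/\Psi_j. \tag{8}
$$

Define

$$
a_j=\frac{w(z_j)}{w(u)}\,\mathbf f_j^\top M^{-1}\mathbf f(u).
$$

If $\deg P\le K$ and $wP=b^\top\mathbf f$, then

$$
\sum_ja_jP(z_j)=\frac{b^\top MM^{-1}\mathbf f(u)}{w(u)}=P(u). \tag{9}
$$

We also have

$$
\partial_jM^{-1}=-M^{-1}\big((\partial_j\mathbf f_j)\mathbf f_j^\top+\mathbf f_j(\partial_j\mathbf f_j)^\top\big)M^{-1}.
$$

The product rule, Cauchy–Schwarz, (4) and (8) now give

$$
|a_j|\le C\Psi_j^2,\qquad|\partial_ja_j|\le CK\Psi_j^2+C\Psi_j^2\cdot\frac K{\Psi_j}\le CK\Psi_j. \tag{10}
$$

*Step 3: the identity.* Applying (9) to the entries of $\partial_e\Phi$ gives

$$
\nabla G(S)\cdot\partial_e\Phi(u)=\sum_ja_j\,\partial_j[G(S)].
$$

Each $a_jq$ is Lipschitz with compact support. Integration by parts therefore proves the identity, with

$$
\xi=-\sum_j\Big(\partial_ja_j+2a_j\frac{\partial_j\chi}{\chi}+2a_j\frac{\partial_e\eta(z_j)}{\eta(z_j)}\Big)\qquad\text{on }\{q>0\}.
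$$

Taking $G=1$ shows that $\mathbb E_q\xi=0$.

By (10), the bound on $\partial_j\sigma$, and the boundedness of $\eta$ and $\nabla\eta$, we have $\chi|\xi|\le CK\sum_j\Psi_j/\eta(z_j)$. The summands are independent under $\beta^{\otimes N}$. By (3) and $N=AK^2$,

$$
\mathbb E_q\xi^2\le CK^2\Big[N\int\Psi^2+\Big(N\int\Psi\eta\Big)^2\Big]\le CK^2.\qquad∎
$$

*Proof of Theorem 4.1.* A translation or dilation of the plane acts on both random vectors in the theorem by the same invertible affine map. So we may assume that $u=0$ and that $\mu\ge p\beta$ for some $p>0$ depending only on $\mu$ and $u$. We may also assume that $K\le c\sqrt m$ for a small $c$, since otherwise the claim is trivial. Put $T=\sum_{i=1}^m\Phi(v_i)$.

*Step 1: forming groups.* Generate each $v_i$ from $\beta$ with probability $p$, and from a residual law otherwise. Split the points generated from $\beta$ into groups of size $N$, leaving aside any remainder. Since $q\le2\beta^{\otimes N}$, we can generate each group from $q$ with probability $1/2$, and from a residual law otherwise.

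By Chebyshev's inequality, the number $J$ of groups generated from $q$ is at least $cm/K^2$, except with probability $CK^2/m$. Condition on such an outcome of these choices and on all points outside the $J$ groups. Then $T=s_0+S_1+\dots+S_J$, where $s_0$ is fixed and the $S_l$ are independent copies of $S$ under $q$.

*Step 2: moving the column.* Let $G$ be smooth with $|G|\le1$, let $e$ be a unit vector, and let $0\le t\le1/K$. Apply Lemma A.2 at the point $te$ to each group in turn, holding the others fixed. Averaging the $J$ identities gives

$$
\frac d{dt}\mathbb E\,G(\Phi(te)+T)=\mathbb E\Big[G(\Phi(te)+T)\,\frac1J\sum_{l=1}^J\xi_l\Big].
$$

The $\xi_l$ are independent and centered, so the right side is at most $CK/\sqrt J\le CK^2/\sqrt m$ in absolute value. Integrating over $t$ and removing the conditioning, we obtain

$$
d_{TV}\big(\Phi(0)+T,\ \Phi(u')+T\big)\le CK/\sqrt m\qquad\text{for all }|u'|\le1/K. \tag{11}
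$$

By convexity, (11) also holds when $u'$ is replaced by an independent point $U$ that is uniform on this disc.

*Step 3: hiding the smeared column.* The density $\ell$ of $U$ with respect to $\mu$ satisfies $\ell\le CK^2$ and $\mathbb E_\mu\ell=1$. Hence $\operatorname{Var}_\mu\ell\le CK^2$.

Insert $U$ at a uniformly random position in the list $v_1,\dots,v_m$. The resulting list has density $\frac1{m+1}\sum_{i=0}^m\ell(v_i)$ with respect to $\mu^{\otimes(m+1)}$. Its total variation distance from $\mu^{\otimes(m+1)}$ is thus at most $CK/\sqrt m$. Summing $\Phi$ over the list and using (11) completes the proof. ∎

### B Proof of Theorem 4.2

Between two equally likely hypotheses, the optimal accuracy is $(1+d_{TV})/2$.

*Part 1.* By neutrality, the two hypotheses have fixed columns $(u_1,u_2)$ and $(\bar u_1,\bar u_2)$ respectively, together with $m$ independent columns from $\mu$. The density of $\mu$ is bounded away from zero near all four fixed columns.

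Apply Theorem 4.1 twice, replacing one fixed column at a time. Under either hypothesis, $\langle\Phi_K\rangle$ is within total variation $CK/\sqrt m$ of the sum of $\Phi_K$ over $m+2$ independent columns from $\mu$. Part 1 follows from (2).

*Part 2.* We may assume that $m$ is large. By (A2), there is $c_0>0$ with $\mu\{v:|e\cdot v|<c_0\}\le1/4$ for all unit vectors $e$. Call a list of columns *regular* if

- every column has norm at most $\log^2m$, and
- for every unit vector $e$, at least $m/2$ of the $v_i$ satisfy $|e\cdot v_i|\ge c_0$.

The exponential moment and the Vapnik–Chervonenkis inequality for strips show that the list is regular with probability at least $1-C/m$.

**Lemma B.1.** *Let $K\le\sqrt m$. If two regular lists, one for each direction, have the same $\langle\Phi_K\rangle$, then the corresponding laws of $(X,Y)$ are within total variation $Cm^{2-K/5}$.*

*Proof.* Let $\varphi$ be the characteristic function of $E$. By (A1), we have $\varphi\in L^2$ and $|\varphi(t)|\le e^{-c\min(t^2,1)}$, and $\log\varphi$ is analytic near zero.

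Each of the two laws has characteristic function $\prod_v\varphi(\theta\cdot v)$, where $v$ runs over its columns. Put $\theta_0=m^{-1/4}\log m$.

For $|\theta|\le\theta_0$, the logarithms of the two products have the same Taylor terms through degree $K$. They therefore differ by at most

$$
Cm\,(Cm^{-1/4}\log^3m)^{K+1}\le Cm^{1-K/5}.
$$

Both logarithms have nonpositive real part, so the products themselves differ by no more than this.

For $|\theta|>\theta_0$, regularity gives

$$
\prod_{i=1}^m|\varphi(\theta\cdot v_i)|\le e^{-c\sqrt m\log^2m}.
$$

The two fixed columns are linearly independent, so the product of their two factors has bounded $L^2(\mathbb R^2)$ norm. By Plancherel's theorem, the two densities differ by at most $Cm^{1-K/5}$ in $L^2$. They therefore differ by at most $Cm^{2-K/5}$ in $L^1([-m,m]^2)$.

Finally, Chernoff's bound with parameter $m^{-1/4}$ shows that each law gives the complement of this square mass at most $4\exp(-m^{3/4}+C\sqrt m\log^4m)\le m^{-\sqrt m}$. ∎

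Take $K=\lceil5\log n/\log m\rceil+15$. If $K>\sqrt m$, Part 2 is trivial.

Otherwise, by the proof of Part 1, we can couple the two random lists so that, except with probability $CK/\sqrt m$, both are regular and have the same $\langle\Phi_K\rangle$. On this event, the laws of $n$ observations are within total variation $Cnm^{2-K/5}\le C/m$. The two unconditional laws of the data are therefore within $CK/\sqrt m$, which is the stated bound. ∎

### C Proof of Theorem 4.3

For an even polynomial $P$, estimate $\langle P\rangle$ by inserting sample cumulants into (2) and using $\langle1\rangle=m+2$.

**Lemma C.1.** *Let $2\le K\le m$ and $n\ge m^{CK}$. With probability at least $1-C/m$, this estimate has error at most $1/(2m)$, simultaneously for all even $P$ of degree at most $K$ with coefficients bounded by $m^{5K}$.*

*Proof.* With probability at least $1-C/m$, all columns have norm at most $m$. Fix such columns. Since $\|E\|_{L^p}\le Cp$, both $X$ and $Y$ have $L^{2K}$ norm at most $m^4$.

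By Chebyshev's inequality and a union bound, with probability at least $1-1/m$, all sample moments of degree at most $K$ have error at most $\delta=m^{4K+2}/\sqrt n\le1$.

A cumulant of order at most $K$ is a sum of at most $K^K$ products of moments. Each product has total degree at most $K$ and a coefficient bounded by $K!$. So each sample cumulant has error at most $m^{C'K}\delta$. By (A4), division by $\kappa_d$ costs a factor of at most $m^{BK}$. Summing over the monomials of $P$ and taking $C$ large proves the claim. ∎

*Part 1.* Under $Y\to X$, the vector $(\tau,0)$ is a column. Every $Q$ admitted by the algorithm then has $\langle Q^2\rangle\ge\tau^4$.

Under $X\to Y$, let $\mathcal W$ be the space of even polynomials of degree at most $k$ that are divisible by $y$. Its dimension is $2+4+\dots+k\ge m$. For each $i$, we can therefore choose $W_i\in\mathcal W$ that vanishes at all $v_j$ with $j\ne i$, depends measurably on these points only, and has supremum norm one on $[-1,1]^2$.

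By (F2), the set $\{|W_i|\le m^{-4k}\}\cap[-m,m]^2$ has area at most $32/m^2$. The column $v_i$ is independent of $W_i$. So by (A2) and a union bound, with probability at least $1-C/m$ we have $|W_i(v_i)|>m^{-4k}$ for all $i$. On this event put

$$
Q(x,y)=x\Big(x-\frac y\rho\Big)\Big(1-\sum_{i=1}^m\frac{W_i(x,y)}{W_i(v_i)}\Big).
$$

This polynomial is even, has degree at most $k+2$, and satisfies $Q(x,0)=x^2$. By (F4), its coefficients are bounded by $C^km^{4k+1}\le m^{5k}$. It vanishes on every column, so $\langle Q^2\rangle=0$.

Now apply Lemma C.1 with $K=2k+4$, which covers the squares of all admitted polynomials. The minimum in the algorithm is at most $1/(2m)$ under $X\to Y$, and at least $\tau^4-1/(2m)\ge1/m$ under $Y\to X$. The same holds with exact cumulants.

*Part 2.* By monotonicity, it suffices to treat $K\le\sqrt m$. Let $l$ be the largest odd integer with $2l\le K$, and put $g(t)=T_l(t)/(lt)$, where $T_l$ is the Chebyshev polynomial. Then $g$ is an even polynomial with $|g(0)|=1$, and $|g(t)|\le\min\{1,1/(l|t|)\}$ on $[-1,1]$.

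Let $r_0$ bound the distances from $\pm u_2$ to all points of the support of $\mu$ and to the four fixed columns. Define

$$
P(z)=g(|z-u_2|/r_0)^2+g(|z+u_2|/r_0)^2.
$$

This is a nonnegative even polynomial of degree at most $K$, with coefficients bounded by $C^K$. It satisfies $P(u_2)\ge1$. For $K\ge C$ it satisfies $P(\bar u_1)+P(\bar u_2)\le1/4$. Since $\mu$ has a bounded density, $\mathbb E_\mu P^2\le C/K^2$.

Let $\Gamma$ be the sum of $P$ over the confounder columns. By neutrality, it has the same law under both directions. Its standard deviation is at most $s=C\sqrt m/K$, where we take $s\ge1$. Moreover,

$$
\langle P\rangle\ge\Gamma+1\ \text{ under }X\to Y,\qquad \langle P\rangle\le\Gamma+\tfrac14\ \text{ under }Y\to X.
$$

Draw a threshold $t$ uniformly from $[\mathbb E\Gamma-3s,\mathbb E\Gamma+3s]$, and infer $X\to Y$ when the estimate of $\langle P\rangle$ exceeds $t$. With exact cumulants, or with $n\ge m^{CK}$ samples, the estimation error is at most $1/8$ except with probability $C/m$. By Chebyshev's inequality, the probabilities of inferring $X\to Y$ under the two directions differ by at least

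$$
\mathbb P\big(\Gamma+\tfrac38<t<\Gamma+\tfrac78\big)-\frac Cm\ \ge\ \frac34\cdot\frac1{12s}-\frac Cm\ \ge\ \frac{cK}{\sqrt m}.
$$

This proves the bound on $A^{\rm cum}$. Choosing $K=\lfloor\min\{\sqrt m,\ \log n/(C\log m)\}\rfloor$ proves the bound on $A^{\rm sam}$. ∎

### D Proof of Theorem 4.5

By (A2), $\mu$ is determined by its moments, and its moments of odd degree vanish. Since $\mu$ is not neutral, there are $a,b$ with $d=a+b$ even and

$$
\Delta=\mathbb E_\mu[x^ay^b-x^by^a]\ne0.
$$

By (2) and the law of large numbers,

$$
m^{-d/2}(\mathcal C_{a,b}-\mathcal C_{b,a})=\pm\kappa_d\,\Delta\,m^{1-d/2}(1+o_P(1)),
$$

with the plus sign under $X\to Y$ and the minus sign under $Y\to X$. Here $\kappa_d\ne0$ by (A4).

By (2) again, the cumulants of $(X,Y)/\sqrt m$ up to order $2d$ are $O_P(1)$, and hence so are its moments up to that order. Its sample cumulants of order at most $d$ therefore have error $O_P(n^{-1/2})$. When $n/m^{d-2}\to\infty$, this error is $o_P(m^{1-d/2})$, and the sign is recovered with probability tending to one. ∎
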